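# Leave-one-out cross validation can report a vanishing prediction error for nonconvex penalties in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leave-one-out cross validation (LO) for nonconvex penalized regression when the sample size $n$ and the number of features $p$ grow proportionally. For strongly convex problems, the squared error of LO in estimating the out-of-sample error is known to be $O(1/n)$. We prove that this fails for the global minimizers of SCAD, MCP, capped-$\ell_1$ and best subset regression, even in a well-specified Gaussian linear model. If $p/n$ tends to a limit above one, then for every $\varepsilon>0$ there is a fixed finite grid of tuning parameters on which LO falls below $\varepsilon$ with probability bounded away from zero, whatever the noise level. Consequently, tuning by LO is not risk consistent for sparse signals. The failure persists for every bounded fold size and disappears when the fold size diverges. For best subset selection, LO is inconsistent at every value of the tuning parameter, also when $n>p$.

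## 1 Introduction

An estimate of the prediction error serves two purposes. It tells us how good a fitted model is, and it tells us which model to fit. Cross validation is trusted for both because no observation is used to predict itself. Leave-one-out has a further attraction in high dimensions, where removing a fifth or a tenth of the data changes the problem appreciably.

Let $D=\{(y_i,x_i)\}_{i=1}^n$ with $x_i\in\mathbb R^p$, and consider
$$\hat\beta\in\arg\min_\beta H(\beta),\qquad H(\beta)\triangleq\frac12\sum_{i=1}^n(y_i-x_i^\top\beta)^2+\sum_{j=1}^p\pi(\beta_j). \tag{1}$$
The out-of-sample error is $\mathrm{Err}_{\rm out}\triangleq\mathbb E[(y_o-x_o^\top\hat\beta)^2\mid D]$, where $(y_o,x_o)$ is a new observation. Split the sample into folds $I$ of size $m$. Let $\hat\beta_{/I}$ minimize the objective $H_{/I}$ obtained by deleting fold $I$, and define
$$\mathrm{LO}_m\triangleq\frac1n\sum_I\|y_I-X_I\hat\beta_{/I}\|^2,\qquad \mathrm{LO}\triangleq\mathrm{LO}_1 .$$

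Rahnama Rad, Zhou and Maleki (2020) proved that $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2=O(1/n)$ in the proportional regime for smooth convex problems with curvature; see also Xu et al. (2021). Smoothness has since been shown to be inessential. Zou et al. (2025) obtained the same rate for nonsmooth convex penalties with a ridge component, and Bellec (2026) showed that approximate leave-one-out tracks LO for general strongly convex penalties. In fixed dimension, tuning the lasso by LO is risk consistent (Homrighausen and McDonald, 2014).

Much less is known without convexity. Breiman and Spector (1992) and Breiman (1996) argued from simulations and heuristics that leaving out many points is better than leaving out one for subset selection. Obuchi and Sakata (2019) found that approximate LO for SCAD becomes unstable where there are many local minima, but their replica analysis suggests that the cross validation error is minimized outside that region. Order-one errors of LO are known for specially constructed rules (Kearns and Ron, 1999; Pintelas, 2027). The inconsistency found by Shao (1993) concerns identification of the true model in fixed dimension, and its cost in prediction error vanishes.

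In this paper we show that convexity cannot be dropped, and that LO then fails at both of its purposes. With non-vanishing probability it reports an almost perfect predictor when the noise makes one impossible, and it selects a model that nearly interpolates.

The proof does not require solving the nonconvex problem. We move $y$ toward the fitted values by a fraction $L/n$ of the residual. This deepens the global minimum at a cost in probability that depends on $L$ but not on $n$. In the deepened problem, one scalar $\alpha$ governs both the removal of an observation and the change of a coefficient. The first gives $\mathrm{LO}\approx(\text{training error})/\alpha^2$. The second, together with global optimality, bounds $\alpha$ from below.

Treating rows and columns in parallel is the idea of the cavity method (Mézard et al., 1987; El Karoui et al., 2013). The move of $y$ is the resolvent identity for proximal maps, and the use of small rescalings of the data to exhibit fluctuations follows Chatterjee (2019).

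### 1.1 Notation

The matrix $X$ has rows $x_i^\top$ and columns $X_j$. For a fold $I$, the subscripts $I$ and $/I$ keep and delete its rows. For a set $S$ of features, $X_S$ consists of the corresponding columns. We write $e\triangleq y-X\hat\beta$ and $R\triangleq\|e\|^2/n$. Norms are Euclidean or operator norms. Ties are broken by a measurable rule that depends only on the set of minimizers. Unless stated otherwise, $m$ is fixed and $n\to\infty$ through multiples of $m$.

## 2 Main results

### 2.1 Our assumptions

**Assumption 1.** We have $y=X\beta^*+w$, where the $x_i\sim N(0,I_p/n)$ and $w_i\sim N(0,\sigma^2)$ are all independent. Moreover, $\sigma>0$, $\|\beta^*\|^2\le bn$ for a constant $b$, and $n/p\to\delta\in(0,\infty)$.

This is the finite signal-to-noise scaling of the convex theory. Under it,
$$\mathrm{Err}_{\rm out}=\mathrm{Err}(\hat\beta),\qquad \mathrm{Err}(\beta)\triangleq\sigma^2+\|\beta-\beta^*\|^2/n\ \ge\sigma^2 .$$

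**Assumption 2.** The penalty is $\pi(t)=\lambda^2\rho(t/\lambda)$ with $\lambda>0$. The function $\rho:\mathbb R\to[0,1]$ is lower semicontinuous, $\rho(0)=0$, and $\rho(t)=1$ for $|t|>\gamma$, where $\gamma>0$ is fixed.

Minimizers exist under this assumption. For each set $S$, leave $\beta_S$ free at cost $\lambda^2|S|$ and confine the other coefficients to $[-\gamma\lambda,\gamma\lambda]$; then take the best $S$.

**Example 1.** The choice $\rho(t)=1\{t\ne0\}$ gives best subset selection.

**Example 2.** SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and capped-$\ell_1$ satisfy Assumption 2 for every fixed shape parameter, after multiplying $\lambda$ by a constant.

In both examples $\rho(t)\ge\min(|t|/\gamma,1)$. Assumption 2 also admits infinitely differentiable penalties, so the results below are not caused by a lack of smoothness.

### 2.2 Main theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\delta<1$, and fix $m\geq1$. For every $\varepsilon>0$ there is a finite set $\Lambda\subset(0,\infty)$, not depending on $n$, such that*
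$$\liminf_{n\to\infty}\ \mathbb P\Big(\min_{\lambda\in\Lambda}\mathrm{LO}_m(\lambda)\le\varepsilon\Big)>0 .$$

The proof is in Section D. The theorem includes the case $\beta^*=0$, in which the response is independent of the features. Since $\Lambda$ is fixed, the effect does not come from comparing a growing number of estimates. A pointwise bound $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2=o(1)$ would rule it out.

**Corollary 1** (Tuning by LO). *In the setting of Theorem 1, for every $\varepsilon>0$ there is a finite set $\Lambda$ with the following property. If $\hat\lambda$ minimizes $\mathrm{LO}_m$ over any finite set $\Lambda_n\supseteq\Lambda$, then*
$$\liminf_{n\to\infty}\ \mathbb P\Big(\mathrm{LO}_m(\hat\lambda)\le\varepsilon\ \text{ and }\ \mathrm{Err}_{\rm out}(\hat\lambda)\ge\frac{\sigma^2}{1-\delta}-\varepsilon\Big)>0 .$$
*Suppose in addition that $\rho(t)\ge\min(|t|/\gamma,1)$ and $\|\beta^*\|_0=o(n)$. Then $\mathrm{Err}_{\rm out}(\lambda_n)\to\sigma^2$ in probability whenever $\lambda_n\to\infty$ and $\lambda_n^2\|\beta^*\|_0=o(n)$.*

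The proof is in Section E. Thus LO can be offered a candidate that attains the noise level and still choose one that is worse by a factor of about $1/(1-\delta)$ or more.

**Remark 1.** The restriction to bounded folds is sharp. For any estimator, the mean squared error on fold $I$ is conditionally distributed as $\mathrm{Err}(\hat\beta_{/I})\chi_m^2/m$. Hence $\mathbb E(\sigma^2-\mathrm{LO}_m)_+\le\sigma^2\sqrt{2/m}$. For $\varepsilon<\sigma^2$, the probability in Theorem 1 therefore tends to zero whenever $m\to\infty$. In particular, ten-fold cross validation does not have this defect.

### 2.3 Extensions

Theorem 1 follows from a criterion for general separable penalties. Let $\pi:\mathbb R\to[0,\infty)$ be lower semicontinuous with $\pi(0)=0$. Assume that it either satisfies Assumption 2 or tends to infinity with $|t|$. Let $c_0>0$ be fixed and let $\psi:\mathbb R^p\to[c_0,1/c_0]$ be measurable. Both $\pi$ and $\psi$ may depend on $n$. Define
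$$q_j(s)\triangleq sX_j^\top e-\pi(\hat\beta_j+s)+\pi(\hat\beta_j),\qquad a\triangleq\sqrt{R/\psi(\hat\beta)}.$$

**Condition A.** For $I=\emptyset$ and for every fold $I$, each $\beta$ with $H_{/I}(\beta)\le\min H_{/I}+c_0n$ satisfies $\|\beta\|^2\le n/c_0$ and $\|y_{/I}-X_{/I}\beta\|^2\ge c_0n$.

**Condition B.** For at least $c_0n$ indices $j$, there is an $s$ with $|s|\le1/c_0$ and $q_j(s)-as^2/2\ge c_0$.

Condition A says that near-minimizers neither diverge nor interpolate. Condition B says that $\hat\beta$ is far from being a fixed point of the proximal gradient step of size $1/a$. For a convex penalty $q_j\le0$, so Condition B never holds.

**Theorem 2.** *Let Assumption 1 hold and fix $m\ge1$. Suppose that Conditions A and B hold together with probability bounded away from zero. Then, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\mathrm{LO}_m\le\psi(\hat\beta)+\varepsilon\big)>0 .$$

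The proof is in Section C. The next application shows that the failure is not confined to small $\lambda$ or to $p>n$.

**Corollary 2** (Best subset selection). *Let Assumption 1 hold with $\delta\ne1$, let $\pi(t)=\lambda^21\{t\neq0\}$ for any fixed $\lambda>0$, and fix $m\geq 1$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \mathbb P\big(\mathrm{LO}_m\le(1-c)\,\mathrm{Err}_{\rm out}\big)>0 .$$
*In particular, $\liminf_n\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2>0$.*

The proof is in Section F.

## 3 Connection of ALO and $\mathrm{Err}_{\rm out}$

For best subset selection, let $P$ be the projection onto the span of the selected columns. The active-set form of approximate leave-one-out (Rahnama Rad and Maleki, 2020) is
$$\mathrm{ALO}\triangleq\frac1n\sum_{i=1}^n\frac{e_i^2}{(1-P_{ii})^2}.$$
This estimate is too small with probability tending to one.

**Corollary 3.** *In the setting of Corollary 2, there is $c>0$ such that $\mathbb P(\mathrm{ALO}\le(1-c)\mathrm{Err}_{\rm out})\to1$.*

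The proof is in Section G.

## 4 Conclusion

For the standard bounded nonconvex penalties, the low bias of LO does not protect it from order-one errors, and these errors carry over to tuning. Our results concern global minimizers under an isotropic Gaussian design, and do not cover local solutions returned by a particular algorithm. The failure probabilities do not vanish with $n$, but they may be small. We do not know whether tuning over the whole regularization path fails with probability tending to one.

# Supplementary Material

## A Notation

The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the parameter $L$ below. "W.h.p." means with probability tending to one. The event $\mathcal N\triangleq\{\|X\|\le C,\ \|w\|\le C\sqrt n\}$ holds w.h.p.

For a response $y'$, a *fit* is the vector $X\beta$ at a minimizer of the penalized problem. Comparison with $\beta=0$ shows that the residual has norm at most $\|y'\|$, so a fit has norm at most $2\|y'\|$. Every fit is a subgradient of the convex function
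$$\Psi(y')\triangleq\max_\beta\Big\{y'^\top X\beta-\tfrac12\|X\beta\|^2-\sum_j\pi(\beta_j)\Big\}. \tag{2}$$
Hence the fit is monotone in $y'$ and is unique for almost every $y'$.

We will often use the following consequence of convexity. If random convex functions on a space of fixed dimension are $O_p(1)$ at each point, then their Lipschitz constants on each ball are $O_p(1)$.

## B Background material on Gaussian matrices

We use Gaussian concentration for Lipschitz functions, the Sudakov–Fernique inequality, and the usual bounds on extreme singular values. We also use Proposition A.3 of Halko et al. (2011): an $N\times k$ standard Gaussian matrix with $N\ge k\ge2$ satisfies
$$\mathbb P\big(\sigma_{\min}\le\eta\sqrt N\big)\le\Big(\frac{\mathrm e\,\eta N}{N-k+1}\Big)^{N-k+1}. \tag{3}$$

For a set $T$ of features, put $w_T=y-X_T\beta_T^*$ and $\sigma_T^2=\sigma^2+\|\beta^*_{T^c}\|^2/n$. Conditionally on $(y,X_T)$, the matrix $X_{T^c}$ is Gaussian with independent rows, and has
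$$\text{mean }\ \frac{w_T\beta_{T^c}^{*\top}}{n\sigma_T^2},\qquad\text{row covariance }\ \frac1n\Big(I-\frac{\beta^*_{T^c}\beta_{T^c}^{*\top}}{n\sigma_T^2}\Big). \tag{4}$$
The eigenvalues of this covariance lie between $\sigma^2/(n(\sigma^2+b))$ and $1/n$.

**Lemma 1.** *(i) For each $\nu>0$ there is $c>0$ such that, w.h.p.,*
$$\|y_{/I}-X_{/I}\beta\|^2\ge cn\,\mathrm{Err}(\beta)$$
*for $I=\emptyset$, all folds $I$, and all $\beta$ with $\|\beta\|_0\le(1-\nu)n$.*

*(ii) If $\delta<1$, there is $c_1>0$ such that, w.h.p., every $v\in\mathbb R^n$ satisfies $|X_j^\top v|\ge c_1\|v\|/\sqrt n$ for at least $(p-n)/3$ indices $j$.*

*Proof.* Write
$$y-X\beta=Z\theta(\beta),\qquad Z=\Big[\frac{w}{\sigma\sqrt n},\,-X\Big],\qquad\theta(\beta)=(\sigma\sqrt n,\ \beta-\beta^*). \tag{5}$$
The entries of $Z$ are i.i.d. $N(0,1/n)$, and $\|\theta(\beta)\|^2=n\,\mathrm{Err}(\beta)$. For $\beta$ supported on $S$, the vector $\theta(\beta)$ lies in a fixed subspace of dimension $|S|+1$. Part (i) follows from (3) with small $\eta$ and a union bound over supports and folds.

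If (ii) fails, some set $T$ of $\lceil(n+p)/2\rceil$ columns has $\sigma_{\min}(X_T^\top)\le c_1\sqrt{p/n}$. For small $c_1$, this is excluded by (3) and a union bound. ∎

**Lemma 2.** *Let $\delta<1$. There is $C$ such that, for every sufficiently small fixed $\nu>0$, w.h.p. some $\beta$ with $\|\beta\|_0\le(1-\nu)n$ satisfies $\|y-X\beta\|^2\le C\nu^6n$.*

*Proof.* Reserve the $p-n$ columns with the smallest $|\beta_j^*|$. These satisfy $|\beta^*_j|\le\sqrt b$. Start from a model made of $n-\lfloor\nu_0n\rfloor$ of the other columns, where $\nu_0$ is chosen below.

Suppose that the current model has $n-N$ columns, with $N$ proportional to $n$, and has least squares residual $r$. Let $T$ contain all columns examined so far. Condition on $(y,X_T)$ and examine $MN$ new reserved columns.

By (4), the vector of their scores $\sqrt nX_j^\top r/\|r\|$ is the sum of a vector with i.i.d. $N(0,\sigma^2/(\sigma^2+b))$ entries and an independent vector. For any $K$ we can therefore choose $M=M(K)$ so that, w.h.p., at least $\lfloor N/2\rfloor$ scores exceed $K$ in absolute value. Add the first $\lfloor N/2\rfloor$ such columns to the model. Let $v$ be their sum, each taken with the sign of its score.

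The component of $v$ along $r$ is at least $K\lfloor N/2\rfloor/\sqrt n$. Consider next its component in the $(N-1)$-dimensional space orthogonal to $r$ and to the old model. The mean in (4) contributes at most $\|w_T\|\sqrt b\,N/(n\sigma^2)$. The centered part has covariance at most $(N/n)I$ given the scores, since the components of the new columns orthogonal to $r$ are independent of the scores. So this component has norm at most $CN/\sqrt n$ w.h.p., with $C$ independent of $K$.

The residual sum of squares is thus multiplied by at most $(3C/K)^2$. Choose $K$ to make this factor at most $2^{-6}$. Then choose $\nu_0$ so small that the reserve is not exhausted. After $i$ rounds, $N\ge2^{-i}\lfloor\nu_0n\rfloor$ and the residual sum of squares is at most $2^{-6i}\|y\|^2$. Stop at the last $i$ with $2^{-i}\lfloor\nu_0n\rfloor\ge\nu n$. ∎

## C Proof of Theorem 2

Let $\mathcal B$ be the event that $\mathcal N$ and Conditions A and B hold. Let $\mathcal A\supseteq\mathcal B$ be the event that $\mathcal N$ and Condition A for $I=\emptyset$ hold. Both have probability bounded away from zero. The event $\mathcal A$ is invariant under $(X,y)\mapsto(OX,Oy)$ for orthogonal $O$.

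For $0\le L\le\log n$, put $\zeta=L/n$ and $y^L=y-\zeta e$. The *modified problem* has response $y^L$ and penalty $(1-\zeta)\pi$. Expanding each square shows that its objectives satisfy
$$H^L_{/I}(\beta)=(1-\zeta)H_{/I}(\beta)+\frac\zeta2\|X_{/I}(\beta-\hat\beta)\|^2+\text{const}, \tag{6}$$
including for $I=\emptyset$. Since the fit is almost surely unique, $H^L$ and $H$ have the same minimizers. Define
$$W_L(v)\triangleq\max_\beta\big\{v^\top X(\beta-\hat\beta)-H^L(\beta)+H^L(\hat\beta)\big\}.$$
This function is convex and nonnegative, and $W_L(0)=0$.

Let $E_I$ be the $n\times m$ matrix of coordinate vectors of fold $I$. Let $J$ be uniform on $\{1,\dots,p\}$ and independent of $D$. The theorem rests on three lemmas, which are proved afterwards.

**Lemma 3.** *For every measurable set $U$ and every auxiliary variable $\omega$ independent of $D$,*
$$\mathbb P\big((X,y^L,\omega)\in U,\ \mathcal N\big)\le\exp(CL)\,\mathbb P\big((X,y,\omega)\in U\big).$$

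**Lemma 4.** *Let $N_n\to\infty$ be integers with $2^{N_n}\le\log n$. There are a deterministic $L=L_n\in[2,2^{N_n}]$ and a statistic $\alpha=\alpha(D)\le1$ with the following properties. Conditionally on $\mathcal A$, we have $\alpha=O_p(1)$ and, for every fixed $K$ and fold $I$,*
$$\sup_{\|t\|\le K}\Big|W_L(E_It)-\frac{1-\alpha}2\|t\|^2\Big|=o_p(1), \tag{7}$$
$$\sup_{|s|\le K}\Big\{(1-\zeta)q_J(s)-\frac\alpha2s^2\Big\}=o_p(1). \tag{8}$$

**Lemma 5.** *Let $V_I=\sup\{\|y_I-X_I\beta\|:H_{/I}(\beta)\le H_{/I}(\hat\beta)\}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that $\mathbb E[V_I^4;\mathcal B\cap\mathcal E]\le C$ for every fold.*

*Proof of Theorem 2.* Take $L$ and $\alpha$ from Lemma 4, and first condition on $\mathcal B$. There $c_0\le a\le C$. If $\alpha\le a$, Condition B makes the supremum in (8), with $K=1/c_0$, at least $c_0/2$ for a fraction $c_0n/p$ of the values of $J$. Therefore
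$$\mathbb P(\alpha>a\mid\mathcal B)\to1. \tag{9}$$

Let $z_I$ be the vector of held-out residuals of fold $I$ in the modified problem. By (6), every minimizer of $H^L_{/I}$ satisfies $H_{/I}(\beta)\le H_{/I}(\hat\beta)$. Hence $\|z_I\|\le2V_I$ and $\|e_I\|\le V_I$, and both are $O_p(1)$.

If $y^L$ is replaced by $y^L+E_It$, the optimal value of the modified problem becomes
$$H^L(\hat\beta)+(1-\zeta)t^\top e_I+\tfrac12\|t\|^2-W_L(E_It).$$
This is at least $\min H^L_{/I}$, with equality at $t=-z_I$. Put $g=(1-\zeta)e_I-\alpha z_I$ and compare $t=-z_I$ with $t=-z_I-g$. By (7),
$$0\le-\|g\|^2+\frac\alpha2\|g\|^2+o_p(1).$$
Since $\alpha\le1$, we get $g=o_p(1)$. With (9), this gives $(\|z_I\|^2-\|e_I\|^2/a^2)_+=o_p(1)$.

By Lemma 5, this variable also tends to zero in mean on $\mathcal B\cap\mathcal E$. The convergence is uniform in $I$ by symmetry. Averaging over folds, the modified problem satisfies
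$$\mathrm{LO}_m\le R/a^2+o_p(1)=\psi(\hat\beta)+o_p(1).$$
By Lemma 3, the original data with penalty $(1-\zeta)\pi$ therefore satisfy $\mathrm{LO}_m\le\psi(\hat\beta)+\varepsilon/2$ with probability at least $c\exp(-CL)$.

It remains to restore the penalty. The data $(X,y)/\sqrt{1-\zeta}$ with penalty $\pi$ give the same estimates, and $\mathrm{LO}_m$ is divided by $1-\zeta$. The likelihood ratio of these rescaled data to the original data has second moment
$$\Big(1-\frac{\zeta^2}{(1-\zeta)^2}\Big)^{-n(p+1)/2}\le\exp(CL^2).$$
The Cauchy–Schwarz inequality now gives, for the original problem and all large $n$,
$$\mathbb P\big(\mathrm{LO}_m\le\psi(\hat\beta)+\varepsilon\big)\ge c\exp(-CL^2)\ge c\exp(-C4^{N_n}).$$
If the left side tended to zero along a subsequence, we could let $N_n\to\infty$ slowly enough to contradict this bound. ∎

*Proof of Lemma 3.* Fix $X$ and $\omega$. Consider the map $T(y)=y^L=(1-\zeta)y+\zeta X\hat\beta(y)$. Monotonicity of the fit gives $\|T(y)-T(y')\|\ge(1-\zeta)\|y-y'\|$. Taking preimages under $T$ therefore multiplies Lebesgue measure by at most $(1-\zeta)^{-n}\le\exp(2L)$.

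On $\mathcal N$ we have $\|w-\zeta e\|^2-\|w\|^2\le CL$. So the conditional density of the response at $y$ is at most $\exp(CL)$ times its value at $T(y)$. Combine the two bounds and integrate. ∎

*Proof of Lemma 4.* All $O_p$ and $o_p$ statements are conditional on $\mathcal A$. Unconditional statements of this kind remain true under that conditioning.

*Step 1: freezing one coefficient.* Let $G$ be an independent $n\times m$ matrix with i.i.d. $N(0,1/n)$ entries, and put $B=[X_J,G]$. Define $W_L^\circ$ like $W_L$, but with the constraint $\beta_J=\hat\beta_J$. Let $\Psi_J$ be the function (2) for the design $X_{-J}$ and the penalty $(1-\zeta)\pi$. For $z\in\mathbb R^{m+1}$, put $F_L(z)=\Psi_J(y^L+Bz)$. With $z_0=(-\hat\beta_J,0)$,
$$W_L^\circ(Bu)=F_L(z_0+u)-F_L(z_0)-(Bu)^\top X_{-J}\hat\beta_{-J}. \tag{10}$$
The vector $B^\top X_{-J}\hat\beta_{-J}$ is a subgradient of $F_L$ at $z_0$. Both $\beta_J^*$ and $z_0$ are $O_p(1)$.

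Fix $z$, and put $\tilde z=z+(\beta_J^*,0)$ and $\xi=w+B\tilde z$. Then $y+Bz=X_{-J}\beta^*_{-J}+\xi$. Given $(J,X_{-J},\xi)$, for fixed $d\in\mathbb R^{m+1}$,
$$Bd\sim N\Big(\frac{d^\top\tilde z}{n\sigma^2+\|\tilde z\|^2}\,\xi,\ \ \frac1n\Big(\|d\|^2-\frac{(d^\top\tilde z)^2}{n\sigma^2+\|\tilde z\|^2}\Big)I_n\Big). \tag{11}$$
The fit $\mu_z$ of $y+Bz$ on $X_{-J}$ is a function of the conditioning variables and has norm $O_p(\sqrt n)$. By (11), the subgradient $B^\top\mu_z$ of $F_0$ at $z$ is $O_p(1)$. Hence $F_0(z)-F_0(0)=O_p(1)$ for each $z$, and $F_0$ has $O_p(1)$ Lipschitz constants on balls. By (10), $W_0^\circ(Bu)=O_p(1)$ for each $u$.

*Step 2: choosing $L$.* Write $A(\beta)=H(\beta)-H(\hat\beta)$ and $\Delta=X(\beta-\hat\beta)$. By (6),
$$W^\circ_L(v)=\max_{\beta:\,\beta_J=\hat\beta_J}\Big\{v^\top\Delta-(1-\zeta)A(\beta)-\frac\zeta2\|\Delta\|^2\Big\}.$$
For $\zeta\le1/2$, this lies between $0$ and $W_0^\circ(4v)$. A maximizer satisfies $A\le2v^\top\Delta$, and so $A\le4v^\top\Delta-A\le W_0^\circ(4v)$. Inserting this maximizer into the problem at level $L/2$ gives
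$$\frac{L\|\Delta\|^2}{4n}\le\Gamma_L(v)\triangleq W^\circ_{L/2}(v)-W_L^\circ(v)+\frac L{2n}W_0^\circ(4v). \tag{12}$$
The terms $\Gamma_L(v)$ are nonnegative. Their sum over $L=2,4,\dots,2^{N_n}$ is at most $2W_0^\circ(4v)$, because the differences telescope.

Let $(u_k)$ be dense in $\mathbb R^{m+1}$. By Step 1, the average over these $N_n$ values of $L$ of
$$\sum_k2^{-k}\,\mathbb E\big[\min(1,\Gamma_L(Bu_k))\mid\mathcal A\big]$$
tends to zero. Choose $L=L_n$ to minimize this sum. Then $\Gamma_L(Bu_k)=o_p(1)$ for every $k$. The three convex functions in (12) have $O_p(1)$ Lipschitz constants on balls, so the convergence is locally uniform in $u$. Consequently,
$$\|X(\beta-\hat\beta)\|^2=o_p(n/L), \tag{13}$$
uniformly over bounded $u$ and over maximizers $\beta$ in $W_L^\circ(Bu)$.

*Step 3: second differences do not depend on direction.* Fix $z,d,d'$ with $\|d\|=\|d'\|$. We claim that
$$F_L(z+d)+F_L(z-d)-F_L(z+d')-F_L(z-d')=o_p(1). \tag{14}$$

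First use the response $y$ in place of $y^L$, keeping the penalty $(1-\zeta)\pi$, and do not condition on $\mathcal A$. Fix $K,\kappa>0$. Let $U_\eta$ be the event that:

- $|\beta_J^*|\le K$;
- the fits at $z\pm d$ and $z\pm d'$ are within $\eta\sqrt n$ of the fit $\mu_z$ at $z$;
- the left side of (14) exceeds $\kappa$ in absolute value.

Let $\Psi_J^\eta$ be $\Psi_J$ with the maximum restricted to $\|X_{-J}\beta_{-J}-\mu_z\|\le\eta\sqrt n$, and put
$$\Phi(v)=\Psi_J^\eta(y+Bz+v)+\Psi_J^\eta(y+Bz-v).$$
The function $\Phi$ is determined by $(J,X_{-J},\xi)$. It is $2\eta\sqrt n$-Lipschitz, because the terms $\pm v^\top\mu_z$ cancel. On $U_\eta$ we have $|\Phi(Bd)-\Phi(Bd')|>\kappa$.

When $\|\xi\|\le C\sqrt n$, the two conditional laws (11) for $d$ and $d'$ can be coupled at mean distance $O(n^{-1/2})$. The conditional means of $\Phi(Bd)$ and $\Phi(Bd')$ thus differ by $O(\eta)$. For small $\eta$, Gaussian concentration gives
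$$\mathbb P(U_\eta)\le4\exp(-c/\eta^2)+\exp(-cn).$$

Now return to $y^L$. By (10) and (13), there is a deterministic $\eta=\eta_n$ with $L\eta^2\to0$ for which the condition on the fits holds w.h.p. given $\mathcal A$. By Lemma 3, the probability that $\mathcal N$ holds and the modified data lie in $U_\eta$ is at most
$$\exp(CL)\big(4\exp(-c/\eta^2)+\exp(-cn)\big).$$
This tends to zero, since $L\eta^2\to0$ and $2\le L\le\log n$. As $K$ and $\kappa$ were arbitrary, (14) follows.

*Step 4: the response is quadratic.* The functions $u\mapsto W_L^\circ(Bu)$ are tight for locally uniform convergence, jointly with $z_0$. Apply (10) and (14) to a countable dense set of triples $(z,d,d')$. By continuity, every limit $f$ almost surely satisfies
$$f(u+d)+f(u-d)=f(u+d')+f(u-d')\qquad\text{for all }u\text{ and all }\|d\|=\|d'\|.$$
A mollification $\tilde f$ has the same property, so its Hessian has the form $h(u)I$. The dimension is at least two, and for $i\ne j$ we have $\partial_ih=\partial_j(\partial_i\partial_j\tilde f)=0$. Hence $f$ is a multiple of $\|u\|^2$ plus an affine function. The affine part vanishes because $f\ge0=f(0)$.

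With $\alpha'=1-2W_L^\circ(X_J)=O_p(1)$, we conclude that, locally uniformly in $u$,
$$W_L^\circ(Bu)=\frac{1-\alpha'}2\|u\|^2+o_p(1). \tag{15}$$

*Step 5: releasing the coefficient.* Maximizing first over $\beta$ with $\beta_J=\hat\beta_J+s$ gives the identity
$$W_L(v)=\max_s\Big\{W_L^\circ(v-sX_J)+sv^\top X_J-\frac{s^2}2\|X_J\|^2+(1-\zeta)q_J(s)\Big\}.$$
Take $v=Gt$. By (15) and $B^\top B=I+o_p(1)$, the expression in braces equals
$$\frac{1-\alpha'}2\|t\|^2+\Big[(1-\zeta)q_J(s)-\frac{\alpha'}2s^2\Big]+o_p(1),$$
uniformly over bounded $(s,t)$. Since $W_L(0)=0$, we obtain (8) with $\alpha'$ in place of $\alpha$.

For fixed $t$, select a maximizer $\beta$ in $W_L(Gt)$ as a function of $(D,G)$. It satisfies $A(\beta)\le2(Gt)^\top X(\beta-\hat\beta)=O_p(\sqrt n)$. Condition A then gives $\|\beta\|^2\le n/c_0$ w.h.p. Since $J$ is independent of $\beta$, the maximizing $s$ is $O_p(1)$. Using (8) for the upper bound and $s=0$ for the lower bound,
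$$W_L(Gt)=\frac{1-\alpha'}2\|t\|^2+o_p(1). \tag{16}$$
By convexity, this holds locally uniformly in $t$.

*Step 6: removing the auxiliary variables.* Let $\alpha''=1-2W_L(G_1)$, where $G_1$ is the first column of $G$. Let $\alpha$ be the smallest conditional median of $\alpha''$ given $D$. The variables $\alpha'$ and $\alpha''$ are independent given $D$, so
$$\mathbb P(|\alpha'-\alpha|>\kappa\mid D)\le2\,\mathbb P(|\alpha'-\alpha''|>\kappa\mid D).$$
By (16), $\alpha'-\alpha=o_p(1)$. Thus (8) and (16) hold with $\alpha$.

Finally, the matrix $G(G^\top G)^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $D$. It may replace $G$ in (16), because $G^\top G=I+o_p(1)$. The law of $D$, the event $\mathcal A$ and the statistic $\alpha$ are all invariant under rotations of the rows. We may therefore replace this frame by $E_I$, which proves (7). ∎

*Proof of Lemma 5.* Use (5) for the rows outside $I$. Let $M(Z)$ be the minimum of $H_{/I}$ over the ball $\|\beta\|^2\le n/c_0$. Let $\mathcal S_\ell$ be the part of that ball on which $H_{/I}\le M(Z)+\ell$.

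Let $\tilde Z$ be an independent copy of $Z$, and put $Z'=\sqrt{1-1/n}\,Z+\tilde Z/\sqrt n$. On the ball, with $\theta=\theta(\beta)$,
$$\tfrac12\|Z'\theta\|^2-\tfrac12\|Z\theta\|^2\le-Y(\beta)+C\|\tilde Z\|^2,\qquad Y(\beta)\triangleq-\sqrt{\frac{1-1/n}{n}}\,(Z\theta)^\top\tilde Z\theta .$$
Evaluating at a minimizer for $Z$ shows that $(M(Z')-M(Z))_+$ has bounded moments of all orders. The pair $(Z,Z')$ is exchangeable, so the same is true of $(M(Z)-M(Z'))_+$. The last display also gives
$$\sup_{\mathcal S_\ell}Y\le\ell+M(Z)-M(Z')+C\|\tilde Z\|^2 .$$
Hence $\mathbb E(\sup_{\mathcal S_\ell}Y)_+^8\le C\ell^8$ for $\ell\ge1$.

Let $\mathcal G_I$ be the event that Condition A holds for $I$. It depends only on $Z$. Work on $\mathcal G_I$ with $1\le\ell\le c_0n$. For $\beta,\beta'\in\mathcal S_\ell$, put $r=Z\theta$, $r'=Z\theta'$ and $\Xi=r\theta^\top-r'\theta'^\top$. The first column of $\Xi$ is $\sigma\sqrt n(r-r')$, so
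$$\sqrt{c_0n}\,\|\beta-\beta'\|\le\|r\|\,\|\theta-\theta'\|\le\|\Xi\|_F+\|r-r'\|\,\|\theta'\|\le C\|\Xi\|_F .$$
It follows that
$$\mathrm{Var}\big(Y(\beta)-Y(\beta')\mid Z\big)=\frac{1-1/n}{n^2}\|\Xi\|_F^2\ge c\,\frac{\|\beta-\beta'\|^2}n .$$
For $i\in I$, the Sudakov–Fernique inequality therefore bounds the conditional mean of $\sup_{\mathcal S_\ell}\pm x_i^\top(\beta-\beta^*)$ by $C\,\mathbb E[\sup_{\mathcal S_\ell}Y\mid Z]$. With Gaussian concentration and Jensen's inequality,
$$\mathbb E\Big[\sup_{\beta\in\mathcal S_\ell}\|y_I-X_I\beta\|^8;\ \mathcal G_I\Big]\le C\ell^8 .$$

Put $K_I=H_{/I}(\hat\beta)-\min H_{/I}$. Since $H_{/I}(\hat\beta)\le H(\hat\beta)\le H(\hat\beta_{/I})$, we have $K_I\le\frac12\|y_I-X_I\hat\beta_{/I}\|^2$. Thus $\mathbb P(K_I\ge\ell,\ \mathcal G_I)\le C\exp(-c\ell)$.

Let $\mathcal E$ be the event that $K_I+1\le c_0n$ for all folds for which $\mathcal G_I$ holds. Then $\mathbb P(\mathcal E)\to1$. Splitting according to $\ell=\lfloor K_I\rfloor+1$ and using Cauchy–Schwarz,
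$$\mathbb E[V_I^4;\mathcal B\cap\mathcal E]\le\sum_{\ell\ge1}C\ell^4\exp(-c\ell)\le C .\qquad∎$$

## D Proof of Theorem 1

We verify Conditions A and B with $\psi\equiv\varepsilon/2$, working throughout on $\mathcal N$. Write $H_\lambda$ for the objective and put
$$f(\lambda)\triangleq\frac{\min H_\lambda}{n\lambda^2}.$$
Define $f_{/I}$ in the same way. Split $\beta=\beta^++\beta^-$, where $\beta^+$ contains the entries larger than $\gamma\lambda$ in absolute value. Each nonzero entry of $\beta^+$ costs $\lambda^2$, and $\|\beta^-\|\le\gamma\lambda\sqrt p$.

*Step 1: near-minimizers are bounded.* By Lemma 2, for small fixed $\nu$, w.h.p.
$$f(\lambda)\le1-\nu+C\nu^6/\lambda^2. \tag{17}$$
Fix $\lambda$ and choose $\nu$ so that the right side is at most $1-\nu/2$. Since $\min H_{/I}\le\min H$, every $\beta$ with $H_{/I}(\beta)\le\min H_{/I}+\nu\lambda^2n/4$ has $\|\beta^+\|_0\le(1-\nu/4)n$. It also has $\|y_{/I}-X_{/I}\beta^+\|\le C\sqrt n$. Lemma 1(i) gives $\|\beta\|^2\le Cn$, with $C$ depending on $\lambda$. This is the first half of Condition A.

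In particular, w.h.p. the held-out residuals are conditionally Gaussian with bounded variance. As in the proof of Lemma 5,
$$0\le f(\lambda)-f_{/I}(\lambda)\le\frac{\|y_I-X_I\hat\beta_{/I}\|^2}{2n\lambda^2}=o_p(1), \tag{18}$$
uniformly over folds.

*Step 2: $f$ must increase as $\lambda$ decreases.* Let $\lambda_0$ be small. Taking $\nu=\sqrt{\lambda_0}$ in (17) gives $f(\lambda_0)\le1-\sqrt{\lambda_0}/2$ w.h.p.

On the other hand, suppose that $f(\lambda)<1-\sqrt{\lambda_0}/4$. A minimizer then has $\|\beta^+\|_0\le(1-\sqrt{\lambda_0}/4)n$ and $\|y-X\beta^+\|\le C\lambda\sqrt n$. For small $\lambda$ this contradicts Lemma 1(i). Hence there is a constant $h\in(0,\lambda_0)$ such that, w.h.p., $f(\lambda)\ge1-\sqrt{\lambda_0}/4$ for all $\lambda\le h$.

Put $\lambda_k=\lambda_0(1+h)^{-k}$, let $K$ be the first index with $\lambda_K\le h$, and set $\Lambda=\{\lambda_0,\dots,\lambda_{K-1}\}$. W.h.p. the increments $f(\lambda_{k+1})-f(\lambda_k)$ sum to at least $\sqrt{\lambda_0}/4$, whereas $\sum_kh\lambda_k\le2\lambda_0$. So, w.h.p., some $k<K$ satisfies
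$$f(\lambda_{k+1})-f(\lambda_k)\ge\frac{h\lambda_k}{8\sqrt{\lambda_0}}. \tag{19}$$
There is therefore a deterministic $k=k_n$ for which (19) has probability at least $1/(2K)$. From now on $\lambda=\lambda_k$. Note that $\lambda>h$.

*Step 3: the residuals are not too small.* Suppose that $H_\lambda(\beta)\le n\lambda^2(f(\lambda)+h^2)$, and put $Q=\|y-X\beta\|/(\lambda\sqrt n)$. Then $Q\le2$. Define $\beta'=\beta^++\beta^-/(1+h)$. We have $\rho(\beta_j'/\lambda_{k+1})=\rho(\beta_j/\lambda)$ for all $j$, and
$$\frac{y-X\beta'}{\lambda_{k+1}}=(1+h)\frac{y-X\beta}\lambda+h\frac{X\beta^-}\lambda .$$
It follows that
$$f(\lambda_{k+1})\le f(\lambda)+C(hQ+h^2),$$
where $C$ does not depend on $\lambda_0$. Compare this with (19) and use $h<\lambda$. If $\lambda_0$ is small, we get $Q\ge c\lambda/\sqrt{\lambda_0}$, that is,
$$\frac{\|y-X\beta\|}{\sqrt n}\ge\frac{c\lambda^2}{\sqrt{\lambda_0}}, \tag{20}$$
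with $c$ independent of $\lambda_0$. By (18), the same argument applies to every $H_{/I}$. This is the second half of Condition A.

*Step 4: Condition B.* Here $a=\sqrt{2R/\varepsilon}$. By Lemma 1(ii), at least $(p-n)/3$ indices satisfy $|X_j^\top e|\ge c_1\sqrt R$. For each of them take $s=\pm c_1\sqrt R/a=\pm c_1\sqrt{\varepsilon/2}$, with the sign of $X_j^\top e$. Since $0\le\pi\le\lambda^2$, (20) gives
$$q_j(s)-\frac a2s^2\ge\frac{c_1^2}2\sqrt{\frac{R\varepsilon}2}-\lambda^2\ge\lambda^2\Big(c\sqrt{\varepsilon/\lambda_0}-1\Big).$$
Choose $\lambda_0$ so small that the right side is at least $\lambda^2$, which exceeds $h^2$. Both conditions then hold, for a small $c_0$, with probability at least $1/(2K)-o(1)$. Theorem 2, with tolerance $\varepsilon/2$, completes the proof. ∎

## E Proof of Corollary 1

Adding the inequalities $H(\hat\beta)\le H(\hat\beta_{/I})$ and $H_{/I}(\hat\beta_{/I})\le H_{/I}(\hat\beta)$ gives $\|e_I\|\le\|y_I-X_I\hat\beta_{/I}\|$. Thus $R\le\mathrm{LO}_m$ for every $\lambda$.

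Apply Theorem 1 with a tolerance $\varepsilon'\le\varepsilon$. On its event, the fit at $\hat\lambda$ has $\|e\|^2\le\varepsilon'n$. Since $X(\hat\beta-\beta^*)=w-e$, w.h.p.
$$\|\hat\beta-\beta^*\|\ge\|(XX^\top)^{-1/2}(w-e)\|\ge\|(XX^\top)^{-1/2}w\|-C\sqrt{\varepsilon'n}.$$
The variable $w^\top(XX^\top)^{-1}w/n$ is distributed as $\|w\|^2/\chi^2_{p-n+1}$, and tends to $\sigma^2\delta/(1-\delta)$. This is the price of interpolation studied by Muthukumar et al. (2020). Taking $\varepsilon'$ small proves the first claim.

For the second claim, $H(\hat\beta)\le H(\beta^*)\le\|w\|^2/2+o(n)$. The lower bound on $\rho$ gives $\|\hat\beta^+\|_0\le Cn/\lambda_n^2$ and $\|\hat\beta^-\|_1\le Cn/\lambda_n$. After removing the $\lceil n/\lambda_n\rceil$ largest entries of $\hat\beta^-$, the rest has squared norm at most $Cn/\lambda_n$. Hence $\hat\beta$ is within $o(\sqrt n)$ of a vector $\beta'$ with $o(n)$ nonzero entries.

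There are $\exp(o(n))$ such supports. By (5), concentration of singular values and a union bound, $\|y-X\beta'\|^2=(1+o_p(1))\,n\,\mathrm{Err}(\beta')$. The left side is at most $n\sigma^2+o_p(n)$, so $\mathrm{Err}(\hat\beta)\to\sigma^2$. ∎

## F Proof of Corollary 2

W.h.p., all near-minimizers in Condition A have at most $(1-\nu)n$ nonzero entries, for some $\nu>0$ and small $c_0$. This is immediate if $\delta>1$ and follows from (17) if $\delta<1$. Lemma 1(i) then gives Condition A w.h.p.

For Condition B we use a first moment argument. It parallels the negative zero-temperature entropy of the replica symmetric solution of a spin glass (Mézard et al., 1987).

For a fixed set $S$ of size $k\le(1-\nu)n$, let $\beta^S$ be the least squares estimate supported on $S$, with residual $r$. Define
$$\tau^2=\mathrm{Err}(\beta^S),\qquad a_0=\frac{\|r\|}{\tau\sqrt n},\qquad v=\beta^S+\frac{X^\top r}{a_0},\qquad\vartheta=\lambda\sqrt{\frac2{a_0}},$$
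$$T_S=\frac1{\tau^2}\sum_{j=1}^p(v_j-\beta_j^*)\big(v_j1\{j\in S\}-\beta_j^*\big)-k .$$
For the selected support, w.h.p.,
$$\sigma\le\tau\le C,\qquad c\le a_0\le C,\qquad\|v\|\le C\sqrt n. \tag{21}$$

**Lemma 6.** *On the region (21), the joint density of $(v,a_0)$ is at most*
$$C\sqrt n\,\varphi_\tau(v-\beta^*)\exp(-cT_S^2/n),$$
*where $\varphi_\tau$ is the $N(0,\tau^2I_p)$ density and $\tau$ is regarded as a function of $v_S$.*

*Proof.* The vector $\beta^S_S-\beta_S^*$ has the multivariate $t$ density
$$\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n-k+1}2)(\pi n)^{k/2}}\ \sigma_S^{n-k+1}\tau^{-(n+1)}.$$
It is independent of $\|r\|\sim\sigma_S\chi_{n-k}$. By (4), given $(y,X_S)$,
$$X_{S^c}^\top r\sim N\Big(\frac{\|r\|^2\beta^*_{S^c}}{n\sigma_S^2},\ \frac{\|r\|^2}n\Big(I-\frac{\beta^*_{S^c}\beta_{S^c}^{*\top}}{n\sigma_S^2}\Big)\Big).$$
Multiply the three densities, substitute $\|r\|=a_0\tau\sqrt n$ and $X_{S^c}^\top r=a_0v_{S^c}$, and use the duplication formula for the gamma function. The density of $(v,a_0)$ is
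$$\frac{\sigma_S^2}{\sigma a_0\tau}\cdot\frac{\Gamma(\frac{n+1}2)\,2^{n/2}\,n^{n/2-k}}{\sqrt\pi\,\Gamma(n-k)}\cdot\frac{a_0^{n-k}}{(2\pi\tau^2)^{p/2}}\exp\Big\{-\frac{\|v_{S^c}\|^2}{2\tau^2}-\frac{(na_0\tau^2-U)^2}{2n\sigma^2\tau^2}\Big\},$$
where $U=v_{S^c}^\top\beta^*_{S^c}$. We also have
$$\|v-\beta^*\|^2=\|v_{S^c}\|^2-2U+n(\tau^2-\sigma^2),\qquad\tau^2(T_S+k)=n(\tau^2-\sigma^2)-U.$$
Put $\bar a=1-k/n$. These identities and Stirling's formula bound the density by
$$C\sqrt n\,\varphi_\tau(v-\beta^*)\exp\Big\{-n\Big(a_0-\bar a-\bar a\log\frac{a_0}{\bar a}\Big)-\frac{n\tau^2}{2\sigma^2}\Big(a_0-\bar a+\frac{T_S}n\Big)^2\Big\}.$$
On (21), the first bracket is at least $c(a_0-\bar a)^2$. The exponent is therefore at most $-cT_S^2/n$. ∎

Call $j$ *misplaced* if $j\in S$ and $|v_j|\le\vartheta-\kappa$, or if $j\notin S$ and $|v_j|\ge\vartheta+\kappa$. Call $S$ *nearly fixed* if at most $\kappa n$ indices are misplaced. We show that, for small $\kappa$, the expected number of nearly fixed sets satisfying (21) tends to zero.

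Rounding $\tau$ to a grid of mesh $1/n$ changes the bound in Lemma 6 by a bounded factor. It therefore suffices to prove
$$\mathbb E\Big[1\{\|v\|\le C\sqrt n\}\sum_{S\text{ nearly fixed}}\exp(-cT_S^2/n)\Big]\le\exp(-c'n) \tag{22}$$
for $v\sim N(\beta^*,\tau^2I)$, uniformly over constants $\tau$ and $\vartheta$ in compact subsets of $(0,\infty)$.

Let $S_0=\{j:|v_j|>\vartheta\}$, and let $g_j$ be the density of $v_j$. Integration by parts gives
$$\mathbb ET_{S_0}=\vartheta\sum_j\big(g_j(\vartheta)+g_j(-\vartheta)\big)\ge3c_2n,$$
because at least half of the $\beta_j^*$ are bounded. This sum is the search degrees of freedom of Tibshirani (2015). The summands of $T_{S_0}$ are independent and uniformly subexponential. By Bernstein's inequality, $T_{S_0}\ge2c_2n$ except with probability $\exp(-cn)$.

A nearly fixed $S$ differs from $S_0$ only in the window $\mathcal W=\{j:||v_j|-\vartheta|<\kappa\}$ and in at most $\kappa n$ other places. When $\|v\|\le C\sqrt n$,
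$$|T_S-T_{S_0}|\le C\sqrt n\,\|(v-\beta^*)_{S\triangle S_0}\|+|S\triangle S_0| .$$
For a small fixed $\eta$, a union bound shows that the right side is at most $c_2n$ whenever $|S\triangle S_0|\le\eta n$, except with probability $\exp(-cn)$. For all small $\kappa$, we also have $|\mathcal W|+\kappa n\le\eta n$, except with probability $\exp(-cn)$.

Thus, outside an event of probability $\exp(-cn)$, all nearly fixed sets in (22) have $T_S\ge c_2n$. Here $c$ and $c_2$ do not depend on $\kappa$. The number of nearly fixed sets is at most $2^{|\mathcal W|}\sum_{i\le\kappa n}\binom pi$, whose second moment is at most $\exp(Cn\kappa\log(1/\kappa))$. For small $\kappa$, Cauchy–Schwarz gives (22).

Hence, w.h.p., the selected support has more than $\kappa n$ misplaced indices. For a misplaced $j\in S$ take $s=-\hat\beta_j$. For a misplaced $j\notin S$ take $s=\vartheta\,\mathrm{sign}(v_j)$. Since $\lambda^2=a_0\vartheta^2/2$ and $X_S^\top e=0$, in both cases
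$$|s|\le\vartheta,\qquad q_j(s)-\frac{a_0}2s^2\ge\frac{a_0\vartheta\kappa}2 .$$
The last expression stays bounded away from zero when $a_0$ on the left is replaced by $a=a_0/\sqrt{1-\kappa'}$, for a small constant $\kappa'>0$. So Condition B holds w.h.p. with $\psi(\beta)=(1-\kappa')\min(\mathrm{Err}(\beta),C)$. Theorem 2 with $\varepsilon=\kappa'\sigma^2/2$ proves the corollary. ∎

## G Proof of Corollary 3

Take $m=1$ and the function $\psi$ of Section F, so that $\mathbb P(\mathcal B)\to1$. Let $k=\|\hat\beta\|_0$.

By rotational invariance, given $k$, the range of $P$ is a uniformly distributed $k$-dimensional subspace. Hence $\max_i|P_{ii}-k/n|=o_p(1)$.

Restricting the maximum in $W_L$ to vectors supported on the selected set gives $W_L(v)\ge\|Pv\|^2/2$. Therefore (7) implies $\alpha\le1-k/n+o_p(1)$. Together with (9),
$$\mathrm{ALO}=\frac R{(1-k/n)^2}+o_p(1)\le\frac R{a^2}+o_p(1)=(1-\kappa')\,\mathrm{Err}_{\rm out}+o_p(1).$$
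Since $\mathrm{Err}_{\rm out}\ge\sigma^2$, the claim holds with $c=\kappa'/2$. ∎
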